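\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{When Is Multi-Rate Control Asymptotically Lossless? Planning Models, Resets, and Rates for Translation-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multi-rate architecture plans on a simple model and leaves the true dynamics to a fast tracking controller. We determine what this separation costs on long missions, in comparison with all causal controllers. We study sampled, translation-invariant nonlinear systems with bounded speed, measured state, and worst-case disturbances. Tasks constrain the position path in an exogenous, partially observed environment. Our standing assumption, short memory, is that the initial internal state has a sublinear effect on the distance that can be covered. One function, the guaranteed long-run speed in each direction, then decides which short-memory planning models can be used. A planner that sees only positions and environment readings, and that resets the reference, matches the success probability of every controller with a spatial margin sublinear in the horizon. Short memory is necessary for this conclusion. Without resets, a disturbance-free planning model and a sublinear tube suffice if and only if the speed function is convex. For bounded memory we find the optimal worst-case orders: the tube radius is $\delta^{-2}$ for a speed reserve $\delta$, and the margin is $\tau^{2/3}$ for a horizon $\tau$.
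\end{abstract}

\section{Introduction}
Autonomous robots are commonly controlled by a stack of layers, in which slow layers use coarse models and fast layers use accurate ones~\cite{matni}. Rosolia, Singletary, and Ames~\cite{rsa} gave a complete design of this kind for navigation under partial observations. A Mixed Observable Markov Decision Process (MOMDP) selects grid cells, a Model Predictive Controller (MPC) plans a reference on a linear model, and a Control Barrier Function (CBF) holds the nonlinear system in a tube around the reference. At each update the MPC may also make the reference jump, through a \emph{reset map}. They show that the closed loop executes the decisions of the MOMDP, and so inherits its probability of success.

That result starts from a given planning model, assumes that a tube exists, and optimizes over policies of the MOMDP. Three questions remain. Which planning models admit a tube? Can a controller without layers do better? At what rate should the upper layers run? We answer them for long missions of systems whose dynamics do not depend on position. The reset map, which \cite{rsa} adopts from \cite{mayne} to simplify the online computation, turns out to decide the second question.

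\subsection{Related Work}
For a given system and planning model, tubes can be certified by simulation functions~\cite{girard,niu}, Hamilton--Jacobi reachability~\cite{fastrack}, sum-of-squares programming~\cite{schweidel}, or verified learning~\cite{li}. There are also guarantees for replanning~\cite{siriya}, for constrained linear systems with two rates~\cite{stamouli}, and for composing layers through contracts~\cite{mazo}. These works show that a layered design is correct. They do not compare it with the best unrestricted controller. A converse of a different kind appears in~\cite{xu}: for linear systems with unconstrained inputs and convex Lipschitz costs, tracking simulated policies is optimal for regret up to a system-dependent factor.

Our tools come from game theory. The speed function is the effective Hamiltonian of singularly perturbed differential games, where conditions like short memory yield convergence of value functions~\cite{gaitsgory,alvarez}. The exponent $2/3$ corresponds to the homogenization rate of~\cite{cdi}, and averaging estimates for systems without an adversary are given in~\cite{grammel}. Steering along the current error is Blackwell's rule~\cite{blackwell}, extended to Markov systems in~\cite{shimkin}. Following a simulated copy of the system is the guide method of~\cite{ks}. Our main lower bound adapts the orthogonal adversary of~\cite{chen}, and our disturbance-free tracker is a form of error diffusion~\cite{adler}. To our knowledge, the resulting classification of planning models for path-dependent, partially observed tasks, the criterion for resets, and the sharp law relating speed to tube radius are new.

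\subsection{Contribution}
All results concern the systems and tasks of Section~\ref{sec:problem}. They are stated in terms of the \emph{speed profile} $H(\xi)$, the best long-run speed in direction $\xi$ that can be guaranteed against disturbances.

First, we classify planning models (Theorem~\ref{th:models}). Let the system and the model have short memory, with profiles $H$ and $\bar H$. The clearance needed to execute plans of the model is bounded if $H>\bar H$ in every direction, sublinear in the horizon $\tau$ if $H\ge\bar H$, and linear otherwise.

Second, we characterize lossless layering. With resets, a finite planning model whose size does not depend on the dimension of the internal state matches every controller that has margin $o(\tau)$. A planner that ignores the internal state can do this if and only if memory is short (Theorem~\ref{th:separation}). Without resets, a disturbance-free planning model with a tube of radius $o(\tau)$ can do it if and only if, in addition, $H$ is convex (Theorem~\ref{th:reset}). When $H$ is not convex, there are tasks that every such pair fails and that our architecture completes with probability one.

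Third, for systems with bounded memory we find the optimal worst-case orders (Theorems~\ref{th:free} and~\ref{th:lower}, Section~\ref{sec:results}). Here $\delta$ is the speed that the planner leaves in reserve.
\begin{center}
\begin{tabular}{lcc}
\hline
 & tube radius & margin\\
\hline
with disturbances & $\delta^{-2}$ & $\tau^{2/3}$\\
no disturbances, $H>0$ & $\delta^{-1}$ & $\tau^{1/2}$\\
\hline
\end{tabular}
\end{center}
The first row is attained with update periods of order $\delta^{-1}$ and $\tau^{1/3}$, respectively. On the system used for its lower bound, every controller with a tube of optimal order can be forced to act on the time scale $\delta^{-1}$, whether or not it was designed in layers.

Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem, and Section~\ref{sec:arch} builds the architecture. Section~\ref{sec:guarantees} proves the guarantees and their converses. Section~\ref{sec:results} treats linear systems and proves the lower bounds.

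\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation:}
We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\B$ for the closed unit ball, and $\Sp$ for the unit sphere. The symbols $\oplus$ and $\ominus$ stand for the Minkowski sum and the Pontryagin difference. The support function of a set $\K$ is $h_\K(\xi)=\sup_{v\in\K}\xi^\top v$. A \emph{path} of horizon $\tau$ is a sequence $(p_0,\dots,p_\tau)$ in $\R^d$. Two paths are \emph{within $r$} of each other if $|p_t-p'_t|\le r$ for all $t$.

\smallskip
\noindent\textbf{Specifications:}
A specification is an arbitrary set $\Psi$ of paths of horizon $\tau$. An example is the set of paths that satisfy a co-safe temporal logic formula over regions of $\R^d$ by the deadline $\tau$. A path \emph{satisfies $\Psi$ with margin $r$} if every path within $r$ of it belongs to $\Psi$.

\section{Problem Formulation}\label{sec:problem}
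\noindent\textbf{System Model:}
Time is counted in low-level sampling periods. A system $\Sigma$ has a position $p_t\in\R^d$, with $p_0=0$, and an internal state $q_t\in Q$:
\begin{equation}\label{eq:sys}
\begin{aligned}
p_{t+1}&=p_t+F(q_t,u_t,w_t),\\
q_{t+1}&=G(q_t,u_t,w_t).
\end{aligned}
\end{equation}
The input $u_t$ lies in a nonempty set $U(q_t)$, and the disturbance $w_t\in W$ is chosen after it. For all such arguments we require $G\in Q$ and $|F|\le M$, where $M>0$. Thus $Q$ is the operating region, and $U(q)$ consists of the inputs that respect the actuator limits and keep the system in $Q$. No regularity is assumed. The system is \emph{disturbance-free} if $W$ is a single point.

A \emph{controller} chooses $u_t$ from the current state and the entire past. We allow it to use past disturbances, although our architecture will not measure them.

For $\xi\in\R^d$ and bounded $\varphi:Q\to\R$, let
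\[
(\mathcal L_\xi\varphi)(q)=\sup_{u\in U(q)}\inf_{w\in W}\big[\xi^\top F(q,u,w)+\varphi(G(q,u,w))\big],
\]
and put $V_t(\cdot,\xi)=\mathcal L_\xi^t0$. Backward induction gives two facts for every $\eta>0$. Some controller guarantees $\xi^\top p_t>V_t(q_0,\xi)-\eta$. Against every controller, some disturbance sequence gives $\xi^\top p_t<V_t(q_0,\xi)+\eta$. The \emph{memory} of $\Sigma$ is
\[
\omega(t)=\sup_{\xi\in\Sp}\ \sup_{q,q'\in Q}\big[V_t(q,\xi)-V_t(q',\xi)\big].
\]

\begin{assumption}[Short memory]\label{as:memory}
$\omega(t)/t\to0$ as $t\to\infty$.
\end{assumption}
We say that $\Sigma$ has \emph{bounded memory} if $\sup_t\omega(t)<\infty$.

\begin{remark}
Each of the following conditions implies bounded memory.

(a) Any $q\in Q$ can be driven to any $q'\in Q$ in at most $N$ steps, whatever the disturbance. Drive to $q'$ and then use a nearly optimal $t$-step controller for $q'$. The transfer and the truncation at time $t$ each cost at most $MN$, so $\omega\le2MN$. A disturbance-free system, such as the Segway model of~\cite{rsa}, has this property if $Q$ is taken to be the union of the admissible loops of length at most $N/2$ through one rest state.

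(b) $U(q)$ does not depend on $q$, and equal input and disturbance sequences from two internal states produce paths within $c$ of each other. A controller for $q'$ can then be simulated from $q$, so $\omega\le c$.
\end{remark}

\begin{proposition}\label{pr:profile}
Under Assumption~\ref{as:memory}, the \emph{speed profile} $H(\xi)=\lim_{t\to\infty}V_t(q,\xi)/t$ exists and does not depend on $q$. It is positively homogeneous and $M$-Lipschitz, and
\begin{equation}\label{eq:bias}
|V_t(q,\xi)-tH(\xi)|\le\omega(t)\qquad(q\in Q,\ \xi\in\Sp).
\end{equation}
\end{proposition}
\begin{proof}
The operator $\mathcal L_\xi$ is monotone and commutes with adding constants. Hence $a_t=\inf_qV_t(q,\xi)$ is superadditive and $b_t=\sup_qV_t(q,\xi)$ is subadditive. By Fekete's lemma, $a_t/t$ tends to its supremum and $b_t/t$ to its infimum. The limits agree by Assumption~\ref{as:memory}. Thus $a_t\le tH(\xi)\le b_t$, which gives~\eqref{eq:bias}. The other properties hold for each $V_t/t$ and pass to the limit.
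\end{proof}

The \emph{velocity set} of $\Sigma$ is
\[
\V=\{v\in\R^d:\ \xi^\top v\le H(\xi)\text{ for all }\xi\in\Sp\}.
\]
It is a compact convex subset of $M\B$, possibly empty. We have $h_\V\le H$, with equality everywhere if and only if $H$ is convex.

\smallskip
\noindent\textbf{Environment Model:}
A \emph{task} of horizon $\tau$ consists of
\begin{itemize}
\item a finite set of hidden scenarios $z$, with a probability distribution;
\item a specification $\Psi(z)$ for each scenario;
\item finitely many measurements $a$, each with a time $t_a$, a footprint $\mathcal R_a\subset\R^d$, and a reading $o_a(z)$.
\end{itemize}
A scenario records the whole history of the environment and of the sensor noise. It does not enter~\eqref{eq:sys}. Nested footprints describe sensors that improve at short range, as in the experiments of~\cite{rsa}.

A task may be played \emph{with margin $r\ge0$}. The controller then receives $o_a(z)$ at time $t_a$ if and only if $p_{t_a}+r\B\subset\mathcal R_a$. It \emph{wins in scenario $z$} if, for every disturbance sequence, its path satisfies $\Psi(z)$ with margin $r$. Let $P_r(\Sigma,q_0)$ be the largest probability of winning over all controllers. The maximum exists because there are finitely many scenarios. The original task is the case $r=0$.

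\smallskip
\noindent\textbf{Synthesis Objectives:}
We seek lower layers that depend on the task only through its horizon, and a planner that ignores $q$. Together they should win with probability at least $P_r(\Sigma,q_0)$, for a margin $r=o(\tau)$ common to all tasks. We call this \emph{asymptotically lossless}: when a mission is magnified in space and time, the margin becomes negligible on the scale of the map.

Two further notions are needed. The system $\Sigma$ \emph{refines} a model $\bar\Sigma$ of the form~\eqref{eq:sys} \emph{with margin $r$} on horizon $\tau$ if
\[
P_0(\Sigma,q_0)\ge P_r(\bar\Sigma,\bar q_0)
\]
for all tasks of that horizon and all $q_0,\bar q_0$. Bars always mark quantities of the model.

A path is \emph{$R$-trackable} from $q_0$ if some controller stays within $R$ of it for every disturbance sequence. A controller is \emph{reset-free with tube radius $R$} if each of its closed-loop paths is within $R$ of an $R$-trackable path. This class contains every planner--tracker pair whose reference is a trajectory of a disturbance-free model, and whose tracker guarantees error at most $R$ along all trajectories of that model. The model may be nonlinear and of any dimension, and its inputs may be chosen by feedback from the true state.

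\smallskip
\noindent\textbf{Navigation Example:}
Let $p_{t+1}=p_t+u_t+w_t$, with thrust $u_t\in[-1,1]^2$ and wind $|w_t|\le\kappa$, where $0<\kappa<1$. Then
\[
H(\xi)=\|\xi\|_1-\kappa|\xi|,\qquad \V=(1-\kappa)[-1,1]^2 .
\]
For $\kappa=0.9$ the guaranteed speed in a diagonal direction is about $0.51$, while velocities in $\V$ achieve only about $0.14$. We will see that reset-free controllers with sublinear tubes are limited to the second figure, and that resets recover the first.

\smallskip
\noindent\textbf{Strategy Overview:}
The low level receives a direction and guarantees nearly optimal progress along it, with no attempt to control sideways motion. Every $T$ steps, the middle level points this direction at the reference. The high level moves the reference, either along a planning model or by resets.

\section{Multi-Rate Architecture}\label{sec:arch}
Let Assumption~\ref{as:memory} hold. Fix an integer period $T\ge1$ and a length $C$ with
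\begin{equation}\label{eq:design}
C_0:=\max_{t\le T}\omega(t)<C\le MT .
\end{equation}
Such a $C$ exists for all large $T$.

\subsection{Low-Level Control}
For $\xi\in\Sp$, put $\lambda=H(\xi)-C_0/T$ and
\[
\chi_\xi(q)=\max_{0\le t<T}\big[V_t(q,\xi)-t\lambda\big].
\]
Given $\xi$ and $q$, the low level applies any $u\in U(q)$ such that, for all $w\in W$,
\begin{equation}\label{eq:cbf}
\xi^\top F(q,u,w)+\chi_\xi(G(q,u,w))\ge\chi_\xi(q)+H(\xi)-\frac CT .
\end{equation}
This is a discrete-time CBF condition for a moving half-space. It states that $\xi^\top p_t+\chi_\xi(q_t)-t(H(\xi)-C/T)$ does not decrease.

\begin{proposition}\label{pr:low}
Condition~\eqref{eq:cbf} is feasible for all $q\in Q$ and $\xi\in\Sp$. If it is enforced with the same $\xi$ for $T$ steps, then
\[
\xi^\top(p_{t+T}-p_t)\ge TH(\xi)-3C .
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:bias} we have $0\le\chi_\xi\le2C_0$ and $V_T-T\lambda\ge0=V_0$. Monotonicity of $\mathcal L_\xi$ gives
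\[
\mathcal L_\xi\chi_\xi\ge\lambda+\max_{1\le t\le T}[V_t-t\lambda]\ge\lambda+\chi_\xi .
\]
Since $\lambda>H(\xi)-C/T$, some input satisfies~\eqref{eq:cbf}. Summing~\eqref{eq:cbf} over $T$ steps proves the second claim.
\end{proof}

\subsection{Mid-Level Planning}
Let $\Xi\subset\Sp$ be a finite set such that every unit vector is within $C/(MT)$ of it. The usual volume bound allows $|\Xi|\le(3MT/C)^d$. Let $s_i$ be a point of the grid $\Lambda=(C/\sqrt d)\,\mathbb Z^d$ nearest to $p_{iT}$, so that $|s_i-p_{iT}|\le C/2$.

Given a reference $\bar p$, at time $iT$ the middle level computes
\begin{equation}\label{eq:aim}
e_i=\bar p_{iT}-s_i,\qquad \xi_i\in\operatorname*{argmax}_{\xi\in\Xi}\ \xi^\top e_i ,
\end{equation}
with ties broken by a fixed order. It sends $\xi_i$ to the low level for the next $T$ steps. If $e_i\ne0$, then $\xi_i$ is within $C/(MT)$ of $e_i/|e_i|$. By Proposition~\ref{pr:low} and~\eqref{eq:design},
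\begin{equation}\label{eq:game}
\begin{aligned}
|s_{i+1}-s_i|&\le2MT,\\
\xi_i^\top(s_{i+1}-s_i)&\ge TH(\xi_i)-4C,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:near}
|p_t-s_{\lfloor t/T\rfloor}|\le2MT .
\end{equation}

\subsection{High-Level Decision Making}
The planning game $\Gamma$ has states in $\Lambda$, initial state $s_0=0$, and actions in $\Xi$. After the planner chooses $\xi_i$, an adversary chooses any $s_{i+1}\in\Lambda$ that satisfies~\eqref{eq:game}. The path of a play is $\hat p_t=s_{\lfloor t/T\rfloor}$.

When a task is played on $\Gamma$ with margin $\rho$, the planner chooses $\xi_i$ from $s_0,\dots,s_i$ and from the readings with $t_a<iT$ and $\hat p_{t_a}+\rho\B\subset\mathcal R_a$. It wins in scenario $z$ if the path of every play satisfies $\Psi(z)$ with margin $\rho$. Its optimal probability of winning is $P_\rho(\Gamma)$.

At most $(1+4\sqrt d\,M\tau/C)^d$ states are reachable within the horizon. The game depends on the system only through $M$, $C$, and the values of $H$ on $\Xi$.

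\subsection{Control Architecture}
The two lower layers can be used in two ways. In the \emph{tracking configuration}, $\bar p$ is a trajectory of a planning model. The \emph{reset configuration} uses an optimal strategy for $\Gamma$ with margin $2MT$, and performs the following steps at each time $iT$.
\begin{enumerate}
\item Compute $s_i$, and pass to the strategy the readings to which it is entitled in $\Gamma$.
\item Obtain its action $\xi$, and apply the reset map
\[
\bar p_t=s_i+MT\xi,\qquad iT\le t<(i+1)T .
\]
\item Compute $\xi_i$ from~\eqref{eq:aim}, which returns $\xi_i=\xi$.
\item Enforce~\eqref{eq:cbf} for $T$ steps.
\end{enumerate}
By~\eqref{eq:near}, the system stays in a tube of radius $3MT$ around this reference. In both configurations $u_t\in U(q_t)$ and $q_t\in Q$ hold in every scenario.

\section{Safety and Performance Guarantees}\label{sec:guarantees}
We first bound the error under~\eqref{eq:aim}. We then use this bound to transfer strategies between systems.

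\begin{proposition}\label{pr:error}
Let $\delta\ge0$ and $\bar p_0=s_0=0$, and let the steps of $\bar p$ have length at most $M$. Suppose that \eqref{eq:aim}, \eqref{eq:game}, and
\begin{equation}\label{eq:slow}
\xi_i^\top(\bar p_{(i+1)T}-\bar p_{iT})\le T(H(\xi_i)-\delta)+C
\end{equation}
hold for all $i<n$. Then $|e_n|\le8Cn+3MT\sqrt n$. If $\delta T\ge16C$, then also $|e_n|\le9M^2T/\delta+3MT$.
\end{proposition}
\begin{proof}
Put $\Delta_i=e_{i+1}-e_i$. Then $|\Delta_i|\le3MT$ and $\xi_i^\top\Delta_i\le5C-\delta T$. When $e_i\ne0$, replacing $\xi_i$ by $e_i/|e_i|$ changes the last product by at most $3C$. In all cases, therefore,
\begin{equation}\label{eq:rec}
|e_{i+1}|^2\le|e_i|^2+2(8C-\delta T)|e_i|+9M^2T^2 .
\end{equation}
The numbers $B_i=8Ci+3MT\sqrt i$ satisfy
\[
B_{i+1}^2\ge B_i^2+16CB_i+9M^2T^2,
\]
because $(i+1)^{3/2}-i^{3/2}\ge\sqrt i$. The first bound follows by induction.

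If $\delta T\ge16C$, then~\eqref{eq:rec} gives $|e_{i+1}|\le|e_i|$ whenever $|e_i|\ge9M^2T/\delta$. Otherwise $|e_{i+1}|\le9M^2T/\delta+3MT$. This proves the second bound.
\end{proof}

For a horizon $\tau$, let $E$ be either of the resulting bounds on $\max_{i\le\tau/T}|e_i|$:
\begin{align}
E&=8C\tau/T+3M\sqrt{T\tau},\label{eq:E1}\\
E&=9M^2T/\delta+3MT\quad\text{if }\delta T\ge16C.\label{eq:E2}
\end{align}

\begin{proposition}\label{pr:transfer}
Fix a task of horizon $\tau$ and a margin $\rho\ge0$.

(a) For all $q_0$, $P_\rho(\Sigma,q_0)\ge P_{\rho+2MT}(\Gamma)$. For $\rho=0$, the reset configuration wins with at least this probability.

(b) Let $\bar\Sigma$ be a system with speed bound $M$ such that, for some $\delta\ge0$,
\begin{equation}\label{eq:dom}
\bar V_T(\bar q,\xi)<T(H(\xi)-\delta)+C\qquad(\bar q\in\bar Q,\ \xi\in\Sp).
\end{equation}
Then $P_\rho(\Gamma)\ge P_{\rho+E+MT}(\bar\Sigma,\bar q_0)$ for all $\bar q_0$.
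\end{proposition}
\begin{proof}
(a) Run the reset configuration with a strategy that is optimal for margin $\rho+2MT$. By~\eqref{eq:game}, the points $s_i$ form a play of $\Gamma$. By~\eqref{eq:near},
\[
p_t+\rho\B\subset\hat p_t+(\rho+2MT)\B .
\]
Hence the system receives every reading that the strategy needs, and it wins in every scenario in which the strategy wins.

(b) Put $r=\rho+E+MT$, and let $\pi$ be an optimal controller for $\bar\Sigma$ with margin $r$. The planner maintains a simulated run of $\bar\Sigma$ under $\pi$, for which it chooses the disturbances itself. It plays the action~\eqref{eq:aim}, where $\bar p$ is the simulated path.

We show by induction that at each time $iT\le\tau$ the planner holds a simulated run up to $iT$ with two properties. It is a run of $\pi$ in the true scenario $z$, and it satisfies~\eqref{eq:slow} on all earlier periods. This is trivial for $i=0$.

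Suppose it holds for $i$. Proposition~\ref{pr:error} gives $|e_i|\le E$. So \emph{every} continuation of the simulated run satisfies
\begin{equation}\label{eq:contain}
s_i+\rho\B\subset\bar p_t+r\B,\qquad iT\le t<(i+1)T .
\end{equation}
Now let $(i+1)T\le\tau$. By~\eqref{eq:contain}, any reading that $\pi$ could receive during this period is known to the planner at time $(i+1)T$. At that time the planner can therefore determine, without knowing $z$, the continuation produced in scenario $z$ by each disturbance sequence.

With $z$ and the past fixed, $\pi$ is an ordinary $T$-step controller started at $\bar q_{iT}$. Since~\eqref{eq:dom} is strict, some disturbance sequence makes~\eqref{eq:slow} hold. The planner selects one by a fixed rule. This completes the induction.

After the last full period, extend the simulated run to time $\tau$ with arbitrary disturbances. If $\pi$ wins in scenario $z$, this run satisfies $\Psi(z)$ with margin $r$. By~\eqref{eq:contain}, $\hat p$ satisfies $\Psi(z)$ with margin $\rho$. This holds for every play, so the planner wins in scenario $z$.
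\end{proof}

Under~\eqref{eq:dom}, the two parts combine to give
\begin{equation}\label{eq:chain}
P_\rho(\Sigma,q_0)\ge P_{\rho+2MT}(\Gamma)\ge P_{\rho+E+3MT}(\bar\Sigma,\bar q_0).
\end{equation}
The simulation in part (b) serves only to show that $\Gamma$ has a good strategy. An optimal strategy can be computed from $\Gamma$ and the task alone.

\begin{theorem}[Planning models]\label{th:models}
Let $\Sigma$ and $\bar\Sigma$ have short memory and speed bound $M$. Put $\delta=\min_{\xi\in\Sp}[H(\xi)-\bar H(\xi)]$.
\begin{enumerate}
\item[(i)] If $\delta>0$, then $\Sigma$ refines $\bar\Sigma$ with a margin $r$ that does not depend on $\tau$.
\item[(ii)] If $\delta=0$, then $\Sigma$ refines $\bar\Sigma$ with a margin $r=o(\tau)$.
\item[(iii)] If $\delta<0$, then refinement with margin $r$ requires $r\ge|\delta|\tau-\omega(\tau)-\bar\omega(\tau)$.
\end{enumerate}
If both memories stay below a constant $C\ge M$, one can take
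\begin{equation}\label{eq:rates}
r=378\,M^2C/\delta^2\quad\text{and}\quad r=17\,C^{1/3}(M\tau)^{2/3}
\end{equation}
in (i) and (ii), respectively, the latter for $\tau\ge C/M$.

If $\bar\Sigma$ is disturbance-free, the same bounds govern the tracking error. In (i) and (ii), the tracking configuration stays within $r$ of every trajectory of $\bar\Sigma$, without preview. In (iii), if all its trajectories are $r$-trackable, then $r$ obeys the stated lower bound.
\end{theorem}
\begin{proof}
Let $\delta\ge0$. Take $C=M+\max_{t\le T}\max\{\omega(t),\bar\omega(t)\}$, which is $o(T)$. Then~\eqref{eq:design} holds for large $T$, and~\eqref{eq:dom} follows from~\eqref{eq:bias} for $\bar\Sigma$. By~\eqref{eq:chain}, refinement holds with $r=E+3MT$. For (i), fix $T$ with $\delta T\ge16C$ and use~\eqref{eq:E2}. For (ii), use~\eqref{eq:E1}, which for $T\le\tau$ gives
\begin{equation}\label{eq:r}
r\le8C\tau/T+6M\sqrt{T\tau}.
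\end{equation}
This is $o(\tau)$ when $T=\lceil\sqrt\tau\rceil$.

Next let $C\ge M$ be a constant above both memories. In (i), take $T=\lceil16C/\delta\rceil$. Since $\delta\le2M$, we have $C\le MT$ and $T\le18C/\delta$. Thus $r\le21M^2T/\delta\le378M^2C/\delta^2$. In (ii), take
\begin{equation}\label{eq:T}
T=\lceil T_0\rceil,\qquad T_0=(C/M)^{2/3}\tau^{1/3}.
\end{equation}
Here $1\le C/M\le T_0\le\tau$. So~\eqref{eq:design} holds and $T\le\min\{2T_0,\tau\}$. Then~\eqref{eq:r} gives the second bound in~\eqref{eq:rates}, as $8+6\sqrt2<17$.

If $\bar\Sigma$ is disturbance-free, then by~\eqref{eq:dom} each of its trajectories satisfies~\eqref{eq:slow}. Proposition~\ref{pr:error} and~\eqref{eq:near} give $|p_t-\bar p_t|\le E+3MT$.

For (iii), let $\xi\in\Sp$ and $c<\bar V_\tau(\bar q_0,\xi)-r$. Consider the task with one scenario, no measurements, and the specification $\xi^\top p_\tau\ge c$. It has $P_r(\bar\Sigma,\bar q_0)=1$. Refinement gives $P_0(\Sigma,q_0)=1$, and so does trackability in the disturbance-free case. Hence $V_\tau(q_0,\xi)\ge c$, and
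\begin{equation}\label{eq:converse}
r\ge\bar V_\tau(\bar q_0,\xi)-V_\tau(q_0,\xi).
\end{equation}
Choose $\xi$ attaining $\delta$ and apply~\eqref{eq:bias} to both systems.
\end{proof}

\begin{remark}
For a disturbance-free model with short memory, $\bar V_t(\bar q,\cdot)$ is a support function, so $\bar H=h_{\bar\V}$. Such a model can be tracked with sublinear error if and only if $\bar\V\subset\V$, and with bounded error if $\bar\V$ lies in the interior of $\V$. When $\V$ is nonempty, the single integrator with velocities in $\V$ is therefore asymptotically the best model of this kind.
\end{remark}

A planner that ignores the internal state assigns to each task a probability of success that does not depend on $q_0$. The next theorem determines when this number can be both achievable and nearly optimal.

\begin{theorem}[Separation]\label{th:separation}
For a system~\eqref{eq:sys}, the following are equivalent.
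\begin{enumerate}
\item[(a)] The system has short memory.
\item[(b)] There is $r=r(\tau)=o(\tau)$ such that every task of large horizon $\tau$ admits a number $P$ with
\begin{equation}\label{eq:sandwich}
P_r(\Sigma,q_0)\le P\le P_0(\Sigma,q_0)\quad\text{for all }q_0\in Q.
\end{equation}
\end{enumerate}
In that case one can take $P=P_{2MT}(\Gamma)$ with $T=o(\tau)$, and the reset configuration wins with probability at least $P$. If the memory stays below a constant $C\ge M$, then the period~\eqref{eq:T} gives $r=17\,C^{1/3}(M\tau)^{2/3}$ for all $\tau\ge C/M$.
\end{theorem}
\begin{proof}
Assume (a). Apply~\eqref{eq:chain} with $\bar\Sigma=\Sigma$ and $\rho=\delta=0$, choosing $T$ and $C$ as for Theorem~\ref{th:models}(ii). Together with Proposition~\ref{pr:transfer}(a), this proves (b) and the further claims.

Assume (b). Then $\Sigma$ refines itself with margin $r$. The derivation of~\eqref{eq:converse} did not use short memory, so $\omega(\tau)\le r(\tau)=o(\tau)$.
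\end{proof}

\begin{theorem}[Resets]\label{th:reset}
Let $\Sigma$ have short memory.

(i) If $H$ is convex, there is $R=o(\tau)$ with the following property. Every task of horizon $\tau$ is won with probability at least $P_{2R}(\Sigma,q_0)$ by a reset-free controller with tube radius $R$. This controller is the tracking configuration with the model
\begin{equation}\label{eq:int}
\bar p_{t+1}=\bar p_t+v_t,\qquad v_t\in\V .
\end{equation}
For bounded memory, $R=O(\tau^{2/3})$.

(ii) If $H$ is not convex, there is $\gamma>0$ such that, for every large $\tau$, some task has the following properties for all $q_0$. First, $P_{\gamma\tau}(\Sigma,q_0)=1$. Second, the reset configuration wins with probability one, with tube radius $o(\tau)$. Third, every reset-free controller with tube radius at most $\gamma\tau$ fails in every run.
\end{theorem}
\begin{proof}
(i) The integrator $\Sigma_I$ in~\eqref{eq:int} has zero memory and profile $h_\V=H$. Let $R=E+3MT$ be the margin from Theorem~\ref{th:models}(ii) for this pair. The choice of $T$ and $C$ there is symmetric in the two systems. Apply~\eqref{eq:chain} with $\Sigma_I$ as the system, $\Sigma$ as the model, and $\rho=R$. This gives $P_R(\Sigma_I)\ge P_{2R}(\Sigma,q_0)$.

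Generate the reference with a controller for $\Sigma_I$ that is optimal for margin $R$. By Theorem~\ref{th:models}, the tracking configuration is within $R$ of the reference at each time. It therefore receives every reading that this controller needs, and wins whenever this controller does.

(ii) Since $H\ne h_\V$, there are $\xi\in\Sp$ and $\gamma_0>0$ such that $\V$ is disjoint from the half-space $\{v:\xi^\top v\ge H(\xi)-3\gamma_0\}$. The compact sets
\[
\V_\eta=\{v:\ \zeta^\top v\le H(\zeta)+\eta\text{ for all }\zeta\in\Sp\}
\]
decrease to $\V$ as $\eta\downarrow0$. Hence $\V_{2\gamma}$ is disjoint from the same half-space for some $\gamma\in(0,\gamma_0]$.

Let $\omega(\tau)<\gamma\tau$, and take the one-scenario task
\[
\xi^\top p_\tau\ge(H(\xi)-2\gamma)\tau .
\]
By~\eqref{eq:bias}, $V_\tau(q_0,\xi)>(H(\xi)-\gamma)\tau$. This proves the first property, and Theorem~\ref{th:separation} gives the second.

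If $\bar p$ is $\gamma\tau$-trackable, then for all $\zeta\in\Sp$,
\[
\zeta^\top\bar p_\tau\le V_\tau(q_0,\zeta)+\gamma\tau\le(H(\zeta)+2\gamma)\tau .
\]
So $\bar p_\tau/\tau\in\V_{2\gamma}$, and $\xi^\top\bar p_\tau<(H(\xi)-3\gamma)\tau$. Every path within $\gamma\tau$ of $\bar p$ violates the specification.
\end{proof}

Without disturbances, which is the setting of~\cite{rsa}, a different tracker gives better orders.

\begin{theorem}[No disturbances]\label{th:free}
Let $\Sigma$ be disturbance-free, with memory below a constant $C$ and with $H_0=\min_{\xi\in\Sp}H(\xi)>0$. Then $H$ is convex. For $0<\epsilon<1$, every path from the origin with steps in $(1-\epsilon)\V$ can be tracked for all time, without preview, with error at most
\[
(d+4)MT,\qquad T=\big\lceil3(d+2)C/(H_0\epsilon)\big\rceil .
\]
Moreover, \eqref{eq:sandwich} holds with $r=O(\sqrt\tau)$, and reset-free controllers with tube radius $O(\sqrt\tau)$ win with probability at least $P$.
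\end{theorem}
\begin{proof}
Let $\mathcal D(q)$ be the set of $T$-step displacements from $q$. Its support function is $V_T(q,\cdot)$. The same holds for every horizon, so $H$ is convex and equals $h_\V$. Put $\K=T\V$ and $\eta=C/(H_0T)\le\epsilon/(3d+6)$. By~\eqref{eq:bias},
\[
(1-\eta)\K\subset\conv\mathcal D(q)\subset(1+\eta)\K .
\]
No closure is needed in the first inclusion, since $\omega(T)<C$ places $(1-\eta)\K$ in the interior of the closed convex hull.

We keep $e=\bar p_{iT}-p_{iT}$ in $(d+2)\K$, where it lies for $i=0$. Put $\mu=(d+2)/(1-\eta)$. Then $e\in\mu\conv\mathcal D(q_{iT})$. By Carath\'eodory's theorem,
\[
e=\sum_{j=0}^d\mu_jx_j,\quad x_j\in\mathcal D(q_{iT}),\quad\mu_j\ge0,\quad\sum_j\mu_j=\mu .
\]
Some $\mu_j$ is at least one. Execute the corresponding displacement $x_j$. Then $e-x_j\in(\mu-1)(1+\eta)\K$, while the reference moves by an element of $(1-\epsilon)\K$. The next error lies in $(d+2)\K$ because
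\[
(\mu-1)(1+\eta)+1-\epsilon=d+2+\frac{2(d+2)\eta}{1-\eta}-\eta-\epsilon\le d+2 .
\]
Between updates the error changes by at most $2MT$. This proves the tracking bound.

For the last claim, let $\tau\ge2$, $N=\lceil\sqrt\tau\rceil$, and $\epsilon=1/N$. The planner simulates, from any initial state, a controller that is optimal for a margin $r$ fixed below. Call its path $\tilde p$. By~\eqref{eq:bias}, the displacement of $\tilde p$ over the $j$th block of $N$ steps is within $C$ of $Nv_j$ for some $v_j\in\V$. Let the reference rest during the first block and move with velocity $(1-\epsilon)v_j$ during block $j+1$. Then
\[
|\bar p_t-\tilde p_t|\le C\tau/N+\epsilon M\tau+2MN .
\]
Let $r=O(\sqrt\tau)$ be this bound plus the tracking error. By induction on $t$, the system stays within $r$ of $\tilde p$ and receives every reading that the simulation needs. It wins whenever the simulated controller does. Thus $P=\max_qP_r(\Sigma,q)$ satisfies~\eqref{eq:sandwich}.
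\end{proof}

\section{Results}\label{sec:results}
We now evaluate the reset criterion for linear systems. We then show that none of the four exponents above can be improved in general.

\subsection{Linear Systems}
Consider
\[
q_{t+1}=Aq_t+Bu_t+Dw_t,\qquad p_{t+1}=p_t+Jq_t .
\]
Let $A$ be Schur stable, let $U$ and $W$ be compact and convex, and let $Q$ be bounded and invariant for all $u\in U$ and $w\in W$. Put $S=J(I-A)^{-1}$, $\mathcal U_\infty=SBU$, and $\mathcal W_\infty=-SDW$.

\begin{corollary}
This system has bounded memory, with $H=h_{\mathcal U_\infty}-h_{\mathcal W_\infty}$ and $\V=\mathcal U_\infty\ominus\mathcal W_\infty$. Reset-free control with sublinear tubes is asymptotically lossless if and only if
\begin{equation}\label{eq:split}
(\mathcal U_\infty\ominus\mathcal W_\infty)\oplus\mathcal W_\infty=\mathcal U_\infty .
\end{equation}
\end{corollary}
\begin{proof}
With $S_t=J\sum_{k<t}A^k$, induction gives
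\[
V_t(q,\xi)=\xi^\top S_tq+\sum_{k<t}\big[h_{S_kBU}(\xi)-h_{-S_kDW}(\xi)\big].
\]
Since $S_t\to S$ and $Q$ is bounded, the first claims follow. Condition~\eqref{eq:split} is equivalent to $h_\V=H$, so Theorem~\ref{th:reset} applies.
\end{proof}

The design in~\cite{rsa} divides the input set between planner and tracker as a Minkowski sum. Condition~\eqref{eq:split} asks for such a division in steady state, in which the tracker's share equals the set needed to cancel the disturbance. It fails for a square of thrusts and a disc of winds.

\subsection{Lower Bounds with Disturbances}
Consider a planar sled with thrusters and a blade. When lowered, the blade blocks gusts across it. It can be turned only while raised. The internal state consists of the blade angle $\theta$, its height $\ell\in[0,1]$, and a constant gust level $\beta\in[0,1]$:
\begin{equation}\label{eq:sled}
\begin{aligned}
p^+&=p+v+\beta\big[\Pi_\theta+\alpha(\ell)(I-\Pi_\theta)\big]w,\\
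\theta^+&=\theta+\phi(\ell)u^\theta,\qquad \ell^+=u^\ell,\qquad\beta^+=\beta .
\end{aligned}
\end{equation}
Here $v\in[-1,1]^2$, $|u^\theta|\le\pi$, $u^\ell\in[0,1]$, and $|w|\le1$. The matrix $\Pi_\theta$ projects orthogonally onto the line at angle $\theta$. The smooth functions $\alpha,\phi:[0,1]\to[0,1]$ satisfy $\alpha(0)=0$, $\alpha=1$ on $[\frac12,1]$, $\phi=0$ on $[0,\frac12]$, and $\phi(1)=1$. The system is smooth and affine in the inputs.

The choice $w=0$ gives $V_t\le t\|\xi\|_1$. In two steps the blade can be raised, turned perpendicular to $\xi$, and lowered. So $V_t\ge t\|\xi\|_1-2$ for $\xi\in\Sp$. Hence $\omega\le2$, $H(\xi)=\|\xi\|_1$, and $\V=[-1,1]^2$. The integrator with velocities in $(1-\epsilon)\V$ has $\delta=\epsilon$ in Theorem~\ref{th:models}.

Put $\one=(1,1)$, and call a step \emph{raised} if $\ell_t\ge\frac12$. The next bounds hold for a single straight reference that is known in advance.

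\begin{theorem}\label{th:lower}
Let $\beta=1$. Suppose that a controller for~\eqref{eq:sled} guarantees $|p_t-(1-\epsilon)t\one|\le R$ for every disturbance sequence.

(i) If $0<\epsilon\le1/52$ and the guarantee holds for all $t$, then $R\ge1/(78\epsilon^2)$. Moreover, for some disturbance sequence, every limit point of the fraction of raised steps lies in
\[
\Big[\frac1{2\lceil26R\epsilon\rceil},\ \sqrt2\,\epsilon\Big].
\]

(ii) If $\epsilon=0$ and the guarantee holds for $t\le\tau$, where $\tau\ge64$, then $R>\tau^{2/3}/8$.
\end{theorem}
\begin{proof}
We may assume $R\ge2$. Indeed, a guarantee with a smaller radius also holds with radius $2$, which both conclusions exclude. Put
\[
y_t=2R\one+(1-\epsilon)t\one-p_t .
\]
Both coordinates of $y_t$ are at least $R$. Also $|y_t|\le4R$ and $|y_t|-|y_0|\le R$. We have
\[
y_{t+1}=y_t+g_t+(\one-v_t)-\epsilon\one,
\]
where $-g_t$ is the displacement caused by the gust. The vector $\one-v_t$ is nonnegative. At a raised step the adversary can make $g_t$ any unit vector. At any other step it can make $g_t$ either unit vector along the blade, and the blade does not turn.

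Fix an integer $m$ with $1\le m\le R$. Cut each maximal run of steps that are not raised into \emph{slides} of length $m$, of which the last may be shorter. At a raised step the adversary takes $g_t=y_t/|y_t|$. At the start of a slide it picks a unit vector $g$ along the blade with $g^\top y_t\ge0$, and it uses $g$ throughout the slide. This rule is causal.

Adding a nonnegative vector to a nonnegative vector does not reduce its norm. A raised step therefore increases $|y|$ by at least $1-\sqrt2\epsilon$. For a slide of length $j\le m$ that starts at $y$, the vector $y+jg$ is nonnegative because $j\le R$. So the slide increases $|y|$ by at least
\[
\sqrt{|y|^2+j^2}-|y|-\sqrt2\epsilon j\ \ge\ \frac{j^2}{9R}-\sqrt2\epsilon j .
\]
Suppose that the first $t$ steps contain $n$ raised steps and $k$ slides of full length. Every shorter slide, except possibly the last one, is followed by a raised step. Hence
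\begin{equation}\label{eq:count}
n+\frac{km^2}{9R}\le R+\sqrt2\epsilon t,\qquad t\le m(n+k+1).
\end{equation}

(i) Take $m=\lceil26R\epsilon\rceil\le R/2+1\le R$. The first inequality in~\eqref{eq:count} gives
\[
\limsup_{t\to\infty}\frac nt\le\sqrt2\epsilon,\qquad
\limsup_{t\to\infty}\frac kt\le\frac{9\sqrt2R\epsilon}{m^2}\le\frac1{2m}.
\]
The second then gives $\liminf n/t\ge1/(2m)$. This proves the claim about raised steps, and shows that $m\ge1/(2\sqrt2\epsilon)$. Therefore
\[
26R\epsilon\ge m-1\ge\Big(\frac1{2\sqrt2}-\frac1{52}\Big)\frac1\epsilon\ge\frac1{3\epsilon}.
\]

(ii) Take $m=\lceil\sqrt R\,\rceil\le\min\{R,2\sqrt R\}$ and $t=\tau$. Then $n\le R$ and $k\le9R$. So $\tau\le2\sqrt R(10R+1)\le21R^{3/2}$, and $21^{2/3}<8$.
\end{proof}

Part (i) shows that the order $\delta^{-2}$ is optimal. It also shows that the intermediate rate is forced. If $R=O(\epsilon^{-2})$, then against the adversary above the blade is raised, on average, once in $\Theta(1/\epsilon)$ steps. This is the order of the period used in Theorem~\ref{th:models}(i).

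\begin{corollary}
For the system~\eqref{eq:sled} and $\tau\ge64$, the following hold.

(a) If \eqref{eq:sandwich} holds for all tasks of horizon $\tau$, then $r>\tau^{2/3}/8$.

(b) Fix $q_0$ with $\beta=1$. If every such task is won with probability at least $P_r(\Sigma,q_0)$ by a reset-free controller with tube radius $R$, then $2R+\sqrt2(r+2)>\tau^{2/3}/8$.
\end{corollary}
\begin{proof}
(a) The task of staying within $r$ of the path $t\one$ has $P_r=1$ when $\beta=0$. By~\eqref{eq:sandwich} it has $P_0=1$ when $\beta=1$. Apply Theorem~\ref{th:lower}(ii).

(b) The task $\one^\top p_\tau\ge2\tau-\sqrt2(r+2)$ has $P_r=1$. When $w=0$, both coordinates of $t\one-p_t$ are nonnegative and nondecreasing. So the run of a winning controller with $w=0$ stays within $\sqrt2(r+2)$ of $t\one$. If the controller is reset-free, this run is within $R$ of an $R$-trackable path. The path $t\one$ is then $(2R+\sqrt2(r+2))$-trackable, and Theorem~\ref{th:lower}(ii) applies.
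\end{proof}

\subsection{Lower Bounds without Disturbances}
Consider a boat that must tack to advance at full speed:
\[
p^+=p+(2\sigma^2-1,\ \sigma),\quad\sigma^+=\sigma+(2-\beta)u,\quad\beta^+=\beta .
\]
Here $\beta\in[0,1]$, and the inputs $|u|\le1$ must keep $\sigma$ in $[-1,1]$. Any value of $\sigma$ can be reached in two steps and then held. So the memory is bounded and $\V=\conv\{(2\sigma^2-1,\sigma):|\sigma|\le1\}$. This set contains $(1,0)$ and has the origin in its interior.

Let $\beta=1$, and suppose that $p_t$ stays within $R$ of $((1-\epsilon)t,0)$. Any $\lfloor4R\rfloor+1$ consecutive steps include one with $|\sigma|\le\frac12$. Otherwise $\sigma$ would keep its sign, and the second coordinate would move by more than $2R$. Each such step falls short of unit forward progress by at least $\frac32$. Hence
\[
\tfrac32\big\lfloor t/(4R+1)\big\rfloor\le\epsilon t+R .
\]
For $\epsilon>0$, letting $t\to\infty$ gives $4R+1\ge3/(2\epsilon)$. For $\epsilon=0$ and $t=\tau$, we obtain $R=\Omega(\sqrt\tau)$.

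When $\beta=0$ and $\sigma_0=1$, alternating $\sigma=\pm1$ stays within $1$ of $(t,0)$. Applying~\eqref{eq:sandwich} to the task of staying within $r+1$ of this line therefore gives $r=\Omega(\sqrt\tau)$. Both orders in Theorem~\ref{th:free} are optimal.

\section{Conclusions}
For translation-invariant systems with short memory, the speed profile determines which planning models can be used on long missions. With resets, planning on positions alone is asymptotically as good as any controller. Without resets, the same is true exactly when the profile is convex. For bounded memory, disturbances raise the worst-case tube radius from order $\delta^{-1}$ to order $\delta^{-2}$.

The constants are not optimized, and particular systems may admit much smaller tubes. Computing the profile requires dynamic programming on the internal state, and the partially observed planning game may still be expensive to solve. Position-dependent dynamics, environments that react to the robot, and task objectives on the internal state are not covered.

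\begin{thebibliography}{99}
\bibitem{matni} N. Matni, A. D. Ames, and J. C. Doyle, ``Towards a theory of control architecture: A quantitative framework for layered multi-rate control,'' arXiv:2401.15185, 2024.
\bibitem{rsa} U. Rosolia, A. Singletary, and A. D. Ames, ``Unified multi-rate control: From low-level actuation to high-level planning,'' arXiv:2012.06558, 2020.
\bibitem{mayne} D. Q. Mayne, M. M. Seron, and S. V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol. 41, 2005.
\bibitem{girard} A. Girard and G. J. Pappas, ``Hierarchical control system design using approximate simulation,'' \emph{Automatica}, vol. 45, 2009.
\bibitem{niu} Z. Niu, A. Girard, and G. Scarciotti, ``Approximate simulation-based hierarchical control of nonlinear systems,'' arXiv:2604.20509, 2026.
\bibitem{fastrack} M. Chen, S. L. Herbert, H. Hu, Y. Pu, J. F. Fisac, S. Bansal, S. Han, and C. J. Tomlin, ``FaSTrack: A modular framework for real-time motion planning and guaranteed safe tracking,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
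\bibitem{schweidel} K. S. Schweidel, H. Yin, S. W. Smith, and M. Arcak, ``Safe-by-design planner--tracker synthesis with a hierarchy of system models,'' \emph{Annu. Rev. Control}, vol. 53, 2022.
\bibitem{li} W. Li, V. Kurtz, P. J. Antsaklis, and H. Lin, ``Certified hierarchical planning and tracking: A learning-based approach,'' arXiv:2611.16982, 2026.
\bibitem{siriya} S. Siriya, M. Chen, and Y. Pu, ``Towards fast and safety-guaranteed trajectory planning and tracking for time-varying systems,'' arXiv:2412.04129, 2024.
\bibitem{stamouli} C. Stamouli, A. Tsiamis, M. Morari, and G. J. Pappas, ``Layered multirate control of constrained linear systems,'' arXiv:2504.10461, 2025.
\bibitem{mazo} M. Mazo Jr., W. Compton, M. H. Cohen, and A. D. Ames, ``A contract theory for layered control architectures,'' arXiv:2409.14902, 2024.
\bibitem{xu} Y. Xu, ``Online control via counterfactual tracking,'' arXiv:2607.13029, 2026.
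\bibitem{gaitsgory} V. Gaitsgory, ``Limit Hamilton--Jacobi--Isaacs equations for singularly perturbed zero-sum differential games,'' \emph{J. Math. Anal. Appl.}, vol. 202, 1996.
\bibitem{alvarez} O. Alvarez and M. Bardi, ``Ergodicity, stabilization, and singular perturbations for Bellman--Isaacs equations,'' \emph{Mem. Amer. Math. Soc.}, vol. 204, 2010.
\bibitem{cdi} I. Capuzzo-Dolcetta and H. Ishii, ``On the rate of convergence in homogenization of Hamilton--Jacobi equations,'' \emph{Indiana Univ. Math. J.}, vol. 50, 2001.
\bibitem{grammel} G. Grammel, ``Averaging of singularly perturbed systems,'' \emph{Nonlinear Anal.}, vol. 28, 1997.
\bibitem{blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, 1956.
\bibitem{shimkin} N. Shimkin and A. Shwartz, ``Guaranteed performance regions in Markovian systems with competing decision makers,'' \emph{IEEE Trans. Autom. Control}, vol. 38, 1993.
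\bibitem{ks} N. N. Krasovskii and A. I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{chen} L. Chen, Q. Yu, H. Lawrence, and A. Karbasi, ``Minimax regret of switching-constrained online convex optimization: No phase transition,'' arXiv:1910.10873, 2019.
\bibitem{adler} R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser, ``Convex dynamics and applications,'' \emph{Ergodic Theory Dynam. Systems}, vol. 25, 2005.
\end{thebibliography}

\end{document}
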